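# Tukey Depth and Maximin Sign Tests for Paired Heterogeneous Data with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired samples are seldom matched exactly, and the remaining differences in time, batch or other covariates must be adjusted for. We study $n$ independent Gaussian paired differences with arbitrary unknown variances, a common standardized shift, and an unknown linear effect of $p$ covariates. Let $D$ be the Tukey depth of the origin among the covariate differences. We show that no test has larger worst-case power than a sign test on $D$ perfectly matched pairs. We then construct a test that attains this bound asymptotically whenever $p\log(en/p)=o(D)$, with no other condition on the design or the variances. Its level holds in finite samples for all independent symmetric errors. For a single covariate, for stratified designs and for planar batch designs, a simpler test attains the bound exactly. Finally, we give designs on which knowing only that the null errors have median zero raises the squared detectable shift by a factor of order at least $p/\log p$.

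## 1 INTRODUCTION

Pairing removes unwanted variation from a comparison of two conditions. The paired differences $Y_1,\dots,Y_n$ may nevertheless have very different noise levels. Zhang, Razaviyayn and Tse [1] modeled this by
$$Y_i\sim\mathcal N(\delta\sigma_i,\sigma_i^2),$$
where the $\sigma_i$ are arbitrary and unknown. All pairs then share one *tendency of shift*, $\mathbb P(Y_i>0)=\Phi(\delta)$. They proved that the one-sided sign test is maximin, meaning that it has the largest worst-case power. The same test is maximin when only the tendency is specified [2], so the Gaussian assumption adds nothing in the worst case.

This conclusion requires perfect matching. In practice the two samples of a pair are taken on different days, processed in different batches, or drawn from subjects who are only similar. The data in [1], for instance, were paired by closeness in time. If $x_i\in\mathbb R^p$ is the covariate difference within pair $i$, the usual linear adjustment gives
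$$Y_i\sim\mathcal N(x_i^\top\beta+\delta\sigma_i,\ \sigma_i^2),\qquad \beta\text{ unknown}.$$

The sign test is now invalid. The argument for its optimality also fails: it rests on rescaling each pair separately, and this no longer preserves the model. We ask how much power can still be guaranteed, which test guarantees it, and whether distributional information remains useless.

The answer depends on one number, the Tukey depth [3] of the origin among the covariate differences:
$$D=\min_{\gamma\in\mathbb R^p}\#\{i:\ x_i^\top\gamma\ge0\}.$$

**Example 1 (Drift in time).** Suppose that 20 sick samples are paired with nearby healthy ones and that the measurement has an unknown linear drift. The sick sample comes later in 14 pairs and earlier in 6, so $D=6$. By Theorem 1, the best worst-case power is exactly that of a sign test on 6 pairs, whatever the sizes of the time gaps.

**Contributions.** For every design, the maximin power is at most that of a sign test on $D$ observations. Equality holds whenever $D$ disjoint sets of covariate differences each contain the origin in their convex hull (Theorem 1).

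Our main result is that the bound is asymptotically attained for *all* designs with $p\log(en/p)=o(D)$ (Theorem 2). The result gives the whole power curve, for both one-sided and two-sided testing. When $D$ is proportional to $n$, the condition is simply $p=o(n)$. For independent, nonzero, symmetrically distributed covariate differences, it follows that the first covariate costs half of the sample and the next $o(n)$ cost asymptotically nothing more (Corollary 1).

We also show that covariates can reverse the conclusion of [1] about distributional information. On certain stratified designs, there are tendencies at which the Gaussian maximin power tends to one while the distribution-free maximin power tends to the level (Theorem 3).

The main difficulty is that $\beta$ must be removed without any scale on which to measure its error. Since the $\sigma_i$ are arbitrary, we cannot expand residual signs linearly in that error. We instead build a monotone max–min statistic, cancel its bias exactly by symmetry, and bound its slope and variance through the influence of single observations.

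**Related works.** The closest result is [1], which treats the case without covariates. That case, in both its one-sided and two-sided forms, also follows from the Hunt–Stein theorem [2]. Coudin and Dufour [4] give finite-sample sign inference in heteroscedastic median regression and remove nuisance coefficients by projection. Hallin, Vermandele and Werker [5] obtain efficient sign-and-rank procedures when the errors share one density. Halkiewicz [6], building on work of Pouliot, constructs exact tests from disjoint contrasts that annihilate the covariates, including cycles in a graph. To our knowledge, the maximin power in the model above has not been determined before.

Several of our ingredients are borrowed. Disjoint contrasts go back to Bartlett's pairing device for the Behrens–Fisher problem (see [7]). A max–min of residual signs over halfspaces underlies regression depth [8]. Calibration from independent groups, by sign changes or by a $t$-statistic, appears in [9, 10, 11]. Our slope identity is a Gaussian analogue of the Margulis–Russo formula, and Theorem 3 uses moment-matching priors as in [12].

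Section 2 sets up the problem, Section 3 gives the results, and Section 4 applies them to specific designs. Complete proofs are in the supplemental materials.

## 2 PROBLEM FORMULATION

Fix known vectors $x_1,\dots,x_n\in\mathbb R^p$, where $1\le p\le n$, and write $[n]=\{1,\dots,n\}$. We observe
$$Y_i=x_i^\top\beta+\sigma_i(Z_i+t),\qquad Z_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\quad i\in[n].\tag{1}$$
The nuisance parameters $\beta\in\mathbb R^p$ and $\sigma\in(0,\infty)^n$ are unrestricted. In particular, the variances may depend on the covariates. Taking every $x_i=0$ recovers [1]. As there, working with differences loses nothing in the worst case, because the first measurement of each pair may be identically zero.

Fix $\alpha\in(0,1)$ and $\delta>0$. The null hypothesis is $t=0$. The alternative is $t=\delta$ in the one-sided problem and $t\in\{-\delta,\delta\}$ in the two-sided problem. For a possibly randomized test $\phi$, define the worst-case power and the maximin power by
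$$\Pi_\phi(\delta)=\inf_{\text{alternative}}\mathbb E[\phi],\qquad \Pi(\delta)=\sup\Big\{\Pi_\phi(\delta):\ \sup_{\text{null}}\mathbb E[\phi]\le\alpha\Big\}.$$

Let $S_m(\delta)$ be the power of the usual randomized size-$\alpha$ sign test based on $m$ independent signs, each positive with probability $\Phi(\delta)$. Set $S_0=\alpha$. Theorems 1 and 2 hold for both problems, with $S_m$ one-sided or two-sided accordingly.

We write $z_\alpha=\Phi^{-1}(1-\alpha)$, $a^+=\max(a,0)$, $a^-=\max(-a,0)$, and
$$L=p\log(en/p)\ge1,\qquad \kappa=L/D.$$
The depth of a subset $G\subset[n]$ is defined like $D$, counting only $i\in G$. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 OPTIMALITY OF THE DEPTH SIGN TEST

### 3.1 Upper Bound and Exact Case

Call a set $A\subset[n]$ *balanced* if $\sum_{i\in A}a_ix_i=0$ for some weights $a_i\ge0$ that sum to one. The contrast $\sum_{i\in A}a_iY_i$ is then free of $\beta$.

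**Theorem 1.** *For every design and every $\delta>0$,*
$$\Pi(\delta)\le S_D(\delta).$$
*If there are $D$ disjoint balanced sets, equality holds, and the sign test applied to their contrasts is maximin.*

To see why depth appears, suppose that $\sigma_i$ is a tiny multiple of $x_i^\top\gamma$ whenever this quantity is positive. On those pairs the shift is exactly a covariate effect, so only the other pairs carry evidence. There may be as few as $D$ of them, and if their scales are widely dispersed, only their signs are informative.

Disjoint contrasts are not enough in general. If every $p$ of the $x_i$ are linearly independent, each balanced set has at least $p+1$ elements. This leaves at most $n/(p+1)$ signs, while $D$ can be close to $n/2$.

### 3.2 General Case

Choose an integer $K\ge1$ with $K\kappa\le1/16$, and put
$$d=\big(1-2\sqrt{K\kappa}\big)\frac DK,\qquad \lambda=(L/d)^{1/4}.$$
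Then $\lambda^4\le2K\kappa<1$. Using the design alone, partition $[n]$ into $K$ groups of depth at least $d$. Lemma 1 below shows that this is possible.

**The statistic of a group.** For a group $G$, let $H_\gamma=\{i\in G:x_i^\top\gamma\ge0\}$. With $H,H'$ ranging over these sets, define two finite families of weight vectors,
$$\mathcal U=\Big\{\frac{\mathbf 1_H}{|H|}\Big\}\ \subset\ \mathcal V=\Big\{\frac{\mathbf 1_{H\cap H'}}{|H|}\Big\}.$$
For $\mathcal W\in\{\mathcal U,\mathcal V\}$ and $s\in\mathbb R^G$, define the soft minimum
$$\Psi_{\mathcal W}(s)=-\frac1{\lambda d}\log\Big(\frac1{|\mathcal W|}\sum_{v\in\mathcal W}e^{-\lambda d\,v\cdot s}\Big),$$
and let $J=\Psi_{\mathcal U}+\lambda\Psi_{\mathcal V}$. The residual sign $s_i(y,b)$ is $+1$ if $y_i>x_i^\top b$ and $-1$ otherwise. Set
$$M(y)=\max_{b\in\mathbb R^p}J\big(s(y,b)\big),\qquad T(y)=\frac{M(y)-M(-y)}2.\tag{2}$$

Thus $M$ is large when some fit leaves mostly positive residuals in every halfspace of the design. The term $\lambda\Psi_{\mathcal V}$ prevents the fit from changing many signs within a small halfspace. Its coefficient is small enough to leave the leading term of the variance bound unchanged.

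**Fact 1.** *The maximum in (2) is attained in $\mathbb Q^p$. Both $M$ and $T$ are bounded, Borel measurable, nondecreasing in each $y_i$, and unchanged when $(x_i^\top\beta)_{i\in G}$ is added to $y$. Moreover, $T$ is odd.*

**The test.** Let $T_1,\dots,T_K$ be the statistics of the groups. Draw standard normal variables $N_k$, independently of each other and of the data, and put
$$\xi_k=\sqrt d\,T_k+K^{-1/8}N_k,\qquad P_\pm=2^{-K}\,\#\Big\{A\subset[K]:\ \pm\sum_{k\in A}\xi_k\le0\Big\}.$$
The small added noise rules out degenerate variances. The *depth sign test* $\phi^*$ rejects if $P_+\le\alpha$ in the one-sided problem, and if $\min(P_+,P_-)\le\alpha/2$ in the two-sided problem.

**Theorem 2.** *(a) Whenever $K\kappa\le1/16$, the test $\phi^*$ has level $\alpha$. This holds for every model $Y_i=x_i^\top\beta+\varepsilon_i$ whose errors are independent and symmetric about zero.*

*(b) Consider model (1) along any sequence of designs with $p\log(en/p)=o(D)$. Choose $K\to\infty$ with $K\kappa\to0$. Then*
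$$\sup_{\delta>0}\big|\Pi_{\phi^*}(\delta)-S_D(\delta)\big|\to0,\qquad \sup_{\delta>0}\big|\Pi(\delta)-S_D(\delta)\big|\to0.$$

Under the condition in (b), the smallest shift at which a fixed one-sided power $\omega\in(\alpha,1)$ can be guaranteed is therefore
$$\delta=(1+o(1))\,\big(z_\alpha+\Phi^{-1}(\omega)\big)\sqrt{\frac{\pi}{2D}}.$$

*Outline of the proof.* There are three steps, each resting on a lemma.

**Step 1:** The design can be split with almost no loss of total depth.

**Lemma 1.** *If $K\kappa\le1/16$, there is a partition of $[n]$ into $K$ groups, each of depth at least $d$.*

**Step 2:** On the observations that determine $M$, the maximizing fit is close to the truth. We measure closeness through probabilities, so no scale is needed.

Fix a group and take $\beta=0$, as Fact 1 allows. Let $\hat b$ be the first maximizer for $M(Y)$ in a fixed enumeration of $\mathbb Q^p$. For nonrandom $b$, let
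$$q_i(b)=\mathbb E\,s_i(Y,b)=2\Phi(t-x_i^\top b/\sigma_i)-1.$$
Define the random vectors
$$\hat s=s(Y,\hat b),\qquad \hat q=q(\hat b),\qquad w=\nabla\Psi_{\mathcal U}(\hat s).$$
Here $w$ is a probability vector whose entries are at most $1/d$.

**Lemma 2.** *For $|t|\le\lambda^2$ and every $\sigma$,*
$$\mathbb E[w\cdot\hat s]\le C\lambda^2,\qquad \mathbb E\sum_iw_i|\hat q_i|\le C\lambda.$$

**Step 3:** Up to small errors, $T$ responds to a shift at least as strongly as an average of $d$ signs, and it is no more variable.

**Lemma 3.** *For $t=\delta\in(0,\lambda^2]$ and every $\beta$ and $\sigma$,*
$$\big(\sqrt{2/\pi}-C\sqrt\lambda\big)\delta\le\mathbb E T\le C\delta,\qquad \operatorname{Var}T\le\frac{1+C\lambda}d,\qquad \mathbb E(T-\mathbb ET)^4\le\frac C{d^2}.$$

Since $Kd/D\to1$, a central limit theorem across the groups shows that the power is at least $S_D(\delta)-o(1)$. Theorem 1 gives the matching upper bound.

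**Remark 1 (Unequal tendencies).** The one-sided tests in Theorems 1 and 2 are nondecreasing in every $Y_i$. Hence both one-sided results remain true for the larger alternative in which pair $i$ has its own shift $t_i\ge\delta$.

**Remark 2 (Limitations).** Evaluating (2) by enumeration takes $n^{O(p)}$ operations. The power guarantee in Theorem 2 is asymptotic, and we make no claim about its accuracy in small samples. We do not know whether $S_D$ is always asymptotically attainable when $p$ is comparable to $D$.

### 3.3 Comparison with the Distribution-Free Class

Now let $Y_i=x_i^\top\beta+\varepsilon_i$ with independent errors, assuming only that
$$\mathbb P(\varepsilon_i>0)=\theta,\qquad \mathbb P(\varepsilon_i<0)=1-\theta.$$
Let $\Pi^{\rm df}(\theta)$ be the level-$\alpha$ maximin power for testing $\theta=1/2$ against a given $\theta>1/2$. Without covariates, $\Pi^{\rm df}(\Phi(\delta))=\Pi(\delta)$ by [1, 2].

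**Theorem 3.** *Let $p\ge2$, let $k$ be the smallest even integer with $k\ge\log_2p$, and let $m\ge k$. Suppose that the design consists of $m$ copies of each signed coordinate vector $\pm e_1,\dots,\pm e_p$. Then $D=mp$ and $\Pi(\delta)=S_D(\delta)$, but*
$$\Pi^{\rm df}(\theta)\le\alpha+\frac2p\qquad\text{whenever}\quad 0<\theta-\tfrac12\le\sqrt{\frac{p}{128\,kD}}.$$

At the right endpoint, $D(\theta-1/2)^2\to\infty$ as $p\to\infty$. So at the same tendency $\theta=\Phi(\delta)$, the Gaussian maximin power tends to $1$ and the distribution-free maximin power tends to $\alpha$.

## 4 APPLICATIONS TO SPECIFIC DESIGNS

### 4.1 Designs with an Exact Solution

**One covariate.** Suppose that $n_+$ of the $x_i$ are positive, $n_-$ are negative and $n_0$ are zero. Then $D=n_0+\min(n_+,n_-)$. Use the zeros as singletons, and match positive with negative values in any way fixed in advance. Each match gives the contrast $Y_i/|x_i|+Y_j/|x_j|$. By Theorem 1, the sign test on these $D$ quantities is exactly maximin.

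This also covers two unpaired groups with laws $\mathcal N(\nu+t\sigma_i,\sigma_i^2)$ and $\mathcal N(\nu-t\sigma_j,\sigma_j^2)$, where $\nu$ and all variances are unknown. Negating the second group gives (1) with $x_i=\pm1$. It is therefore maximin to pair the observations arbitrarily, discard the surplus, and apply the sign test.

**Strata.** If each $x_i$ is a signed coordinate vector, the same matching works within each coordinate. The depth is the sum over strata of the smaller group size, and the bound is again attained.

**Batch effects.** Suppose that the samples of pair $i$ are processed in batches $a(i)$ and $b(i)$, so that $x_i=e_{b(i)}-e_{a(i)}$. Draw an arc from $a(i)$ to $b(i)$. A set of arcs is acyclic exactly when some $\gamma$ has $x_i^\top\gamma<0$ on all of them. Hence $D$ is the least number of arcs whose removal destroys all directed cycles.

Each directed cycle is balanced. In a planar directed graph, the Lucchesi–Younger theorem [13] says that this least number equals the largest number of arc-disjoint directed cycles. Theorem 1 thus gives an exactly maximin test for every planar batch design.

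### 4.2 Random Covariates

**Corollary 1.** *Let $x_1,\dots,x_n$ be independent, almost surely nonzero, and such that $x_i$ has the same law as $-x_i$. Let $\Pi$ be the maximin power conditional on the design. If $p=o(n)$, then*
$$\sup_{\delta>0}\big|\Pi(\delta)-S_{\lfloor n/2\rfloor}(\delta)\big|\to0\quad\text{in probability}.$$

No moment condition on the covariates is required.

---

# Supplemental Materials

## 1 Standard Tools

**(A) Counting.** For fixed $y$, the sets $\{i:y_i>x_i^\top b\}$, $b\in\mathbb R^p$, form a class of VC dimension at most $p$ [14]. By Sauer's lemma there are at most $(en/p)^p=e^L$ of them. Taking $y=0$ and complements, there are at most $e^L$ sets $H_\gamma$, in $[n]$ or in any group. Hence $|\mathcal V|\le e^{2L}$.

**(B) Maxima.** If $A_1,\dots,A_N$ satisfy $\mathbb Ee^{rA_j}\le e^{r^2c^2/2}$ for all real $r$, then $\mathbb E\max_j|A_j|\le c\sqrt{2\log(2N)}$. The hypothesis holds for a Rademacher sum whose coefficients have Euclidean norm at most $c$. It also holds for a centered $c$-Lipschitz function of a standard Gaussian vector [15, Chapters 2 and 5].

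**(C) Efron–Stein inequality.** Let $F$ be a square-integrable function of independent variables. Let $F_i'$ be its value when variable $i$ is replaced by an independent copy. Then [15, Theorem 3.1]
$$\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F_i')^2=\sum_i\mathbb E\big[((F-F_i')^+)^2\big].$$

## 2 Proof of Fact 1

The gradient $\nabla\Psi_{\mathcal W}(s)$ is the average of the vectors $v\in\mathcal W$ with weights proportional to $e^{-\lambda d\,v\cdot s}$. Its entries are nonnegative, so $J$ is nondecreasing in each coordinate.

For any $b$, every sufficiently close rational $b'$ preserves the strict inequalities $y_i>x_i^\top b$. Thus $s(y,b')\ge s(y,b)$ coordinatewise. Since $J(s(y,b))$ takes finitely many values, the maximum is attained in $\mathbb Q^p$, and $M$ is bounded and Borel.

Each $s(y,b)$ is nondecreasing in $y$, so $M$ and $T$ are too. Invariance follows by translating $b$, and $T$ is odd by definition. ∎

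## 3 Proofs of Theorems

### 3.1 Proof of Theorem 1

**Upper bound.** Choose $\gamma$ such that $I=\{i:x_i^\top\gamma\le0\}$ has $D$ elements. Fix $\eta,R>0$. For each $t\in\{0,\delta,-\delta\}$, use the prior
$$\beta=-t\eta\gamma,\qquad \sigma_i=\eta\,x_i^\top\gamma\quad(i\notin I),\qquad \sigma_i=e^{U_i}\quad(i\in I),$$
where the $U_i$ are independent and uniform on $[0,R]$.

For $i\notin I$ we have $Y_i=\sigma_iZ_i$, whose law does not depend on $t$. For $i\in I$,
$$Y_i=e^{U_i}(Z_i+t)-t\eta\,x_i^\top\gamma.$$
Since $e^{U_i}\ge1$, dropping the last term changes the law by at most $\delta\eta|x_i^\top\gamma|$ in total variation. Given $Z_i$, the factor $|Z_i+t|$ only translates $U_i$. Replacing $e^{U_i}(Z_i+t)$ by $e^{U_i}\operatorname{sgn}(Z_i+t)$ therefore changes the law by at most $\mathbb E\big|\log|Z_i+t|\big|/R$.

Let $\eta\to0$ and $R\to\infty$. Up to $o(1)$ in total variation, the data are generated from $D$ independent signs with success probability $\Phi(t)$, by a randomization that does not depend on $t$. Any level-$\alpha$ test $\phi$ thus yields a test on these signs with size at most $\alpha+o(1)$ and power at least $\Pi_\phi(\delta)-o(1)$ at each alternative.

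Let $W$ count the positive signs. The likelihood ratio of $t=\delta$ to $t=0$ increases with $W$. The likelihood ratio of the equal mixture of $t=\pm\delta$ to $t=0$ increases with $|W-D/2|$. The Neyman–Pearson lemma, together with continuity of the optimal power in the level, gives $\Pi_\phi(\delta)\le S_D(\delta)$ in both problems.

**Attainment.** The $D$ contrasts are independent Gaussians and are centered under the null. When $t=\delta$, contrast $j$ is positive with probability
$$\theta_j=\Phi\Big(\delta\,\frac{\sum_i a_i\sigma_i}{(\sum_i a_i^2\sigma_i^2)^{1/2}}\Big)\ge\Phi(\delta),$$
where the sums run over its balanced set. This proves the one-sided claim.

For the two-sided claim, by symmetry it suffices to show that the power is nondecreasing in each $\theta_j$ on $[1/2,1]^D$. Write the test as $f(W)$. The derivative of its power in $\theta_j$ is $\mathbb E[f(W'+1)-f(W')]$, where $W'$ counts the other positive signs. The function $k\mapsto f(k+1)-f(k)$ is odd about $(D-1)/2$ and nonnegative to the right of that point.

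A sign with success probability at least $1/2$ is a mixture of a sure success and a fair sign. Hence the law of $W'$ is a mixture of the laws $r+\mathrm{Bin}(D-1-r,1/2)$. Each is symmetric and unimodal about a point at least $(D-1)/2$. It follows that $\mathbb P(W'=k)\ge\mathbb P(W'=D-1-k)$ for $k\ge(D-1)/2$, so the derivative is nonnegative. ∎

### 3.2 Proof of Theorem 2

**(a)** By Fact 1, the $\xi_k$ are independent and symmetric under the null. For $r\in\{-1,1\}^K$, we have $\sum_kr_k\xi_k\ge\sum_k\xi_k$ exactly when $\sum_{k:r_k=-1}\xi_k\le0$. Thus $P_+$ is the upper-tail $p$-value of $\sum_k\xi_k$ in its conditional law given $|\xi_1|,\dots,|\xi_K|$. Therefore $\mathbb P(P_+\le u)\le u$ for all $u\in[0,1]$. The same holds for $P_-$, which proves (a).

**(b)** By (a) and Theorem 1, $\Pi_{\phi^*}\le\Pi\le S_D$. It remains to show that the power is at least $S_D(\delta)-o(1)$ along every sequence of parameters $(\delta,\beta,\sigma)$. By symmetry we may take $t=\delta$. Passing to a subsequence, assume that
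$$\delta\sqrt{2D/\pi}\to h\in[0,\infty].$$
Our choice of $K$ gives $\lambda\to0$ and $Kd/D\to1$.

Suppose first that $h<\infty$. Then $\delta^2/\lambda^4=\delta^2d/L=O(1/K)$, so Lemma 3 eventually applies to every group. Put $\mu_k=\mathbb E\xi_k$ and $V=\sum_k\operatorname{Var}\xi_k$. The lemma gives, uniformly in $k$,
$$0\le\mu_k=O(K^{-1/2}),\qquad \mathbb E\xi_k^4=O(1),$$
$$\liminf K^{-1/2}\sum_k\mu_k\ge h,\qquad K^{3/4}\le V\le(1+o(1))K.$$
In particular, $\sum_k\mathbb E\xi_k^4/V^2\to0$ and $\sum_k\mu_k^2/V\to0$. Lyapunov's theorem, Chebyshev's inequality and Markov's inequality give, respectively,
$$\frac{\sum_k(\xi_k-\mu_k)}{\sqrt V}\overset d\to\mathcal N(0,1),\qquad \frac{\sum_k\xi_k^2}V\overset p\to1,\qquad \frac{\max_k\xi_k^2}V\overset p\to0.$$

Along a further subsequence, $\sum_k\mu_k/\sqrt V\to g\in[h,\infty]$. Hence $Q=\sum_k\xi_k/(\sum_k\xi_k^2)^{1/2}$ converges in law to $\mathcal N(g,1)$, or tends to infinity in probability if $g=\infty$. The Berry–Esseen theorem for Rademacher sums, applied conditionally on $\xi$, gives
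$$|P_\pm-\Phi(\mp Q)|\le \frac{C\max_k|\xi_k|}{(\sum_k\xi_k^2)^{1/2}}\overset p\to0.$$
The limiting one-sided and two-sided powers are therefore
$$\Phi(g-z_\alpha)\qquad\text{and}\qquad\Phi(g-z_{\alpha/2})+\Phi(-g-z_{\alpha/2}).$$
Both are nondecreasing in $g\ge0$. By the binomial central limit theorem, $S_D(\delta)$ converges to the same expressions with $h$ in place of $g$. This settles the case $h<\infty$.

Now let $h=\infty$. By Fact 1, $P_+$ is nonincreasing in every $Y_i$, so $\mathbb P(P_+\le\alpha/2)$ is nondecreasing in $t$. Comparing with $t=h'\sqrt{\pi/(2D)}$ shows that the lower limit of the power is at least $\Phi(h'-z_{\alpha/2})$ for every finite $h'>0$. The power thus tends to one. ∎

### 3.3 Proof of Theorem 3

The Gaussian statements follow from Theorem 1, as explained in Section 4.1. Put $\tau=\theta-1/2$. The assumptions give $8mk\tau^2\le1/16$ and $k\tau\le1/2$.

**A family of laws for one stratum.** Write the $m$ observations with positive covariate as independent copies of $U$, and the other $m$ as independent copies of $-V$. For $j\in\{0,\dots,k\}$, define their joint law $P_j$ as follows.

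- Both $U$ and $V$ have mass $1/2-j\tau$ at $0$ and mass $1/2-(k-j)\tau$ at $k+1$.
- $U$ has mass $2\tau$ at each of $2,4,\dots,k$.
- $V$ has mass $2\tau$ at each of $1,3,\dots,k-1$.

Take the coefficient of the stratum to be $\nu=j+1/2$. The errors are $U-\nu$ and $\nu-V$. They never vanish, and
$$\mathbb P(U>\nu)=\tfrac12+j\tau-2\tau\lfloor j/2\rfloor,\qquad \mathbb P(V<\nu)=\tfrac12-j\tau+2\tau\lceil j/2\rceil.$$
Both probabilities equal $1/2$ for even $j$ and $\theta$ for odd $j$. Mix the $P_j$ with weights $2^{1-k}\binom kj$, separately over even and odd $j$. This gives a null mixture $P_{\rm even}$ and an alternative mixture $P_{\rm odd}$.

**The two mixtures are close.** Let $\ell_j=dP_j/dP_{k/2}$ and $r=(1-k\tau)/2\ge1/4$. The likelihood ratio of one copy of $U$ or $V$ is $1+(j-k/2)\tau f/r$, where $f=\mathbf 1_{\{k+1\}}-\mathbf 1_{\{0\}}$. Under $P_{k/2}$, the function $f$ has mean $0$ and second moment $2r$. Hence, in $L^2(P_{k/2})$,
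$$\langle\ell_j,\ell_{j'}\rangle=\Big(1+\frac{2\tau^2}r\,(j-k/2)(j'-k/2)\Big)^{2m}.$$

Let $N\sim\mathrm{Bin}(k,1/2)$. The density of $P_{\rm even}-P_{\rm odd}$ is $2\mathbb E_N[(-1)^N\ell_N]$. Its squared norm is
$$4\sum_{l=0}^{2m}\binom{2m}l\Big(\frac{2\tau^2}r\Big)^l\Big(\mathbb E\big[(-1)^N(N-k/2)^l\big]\Big)^2.$$
The terms with $l<k$ vanish, because a $k$th finite difference annihilates polynomials of degree below $k$. For the other terms, comparison of Rademacher and Gaussian moments bounds the last factor by
$$\mathbb E(N-k/2)^{2l}\le(k/4)^l(2l-1)!!\le(k/2)^l\,l!.$$
The squared norm is therefore at most $4\sum_{l\ge k}(8mk\tau^2)^l\le5\cdot16^{-k}$. So the total variation distance between the mixtures is at most $2\cdot4^{-k}\le2/p^2$.

Use these mixtures independently in the $p$ strata. The resulting null and alternative mixtures are within $2/p$ in total variation. Every level-$\alpha$ test thus has worst-case power at most $\alpha+2/p$. ∎

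### 3.4 Proof of Corollary 1

Choose $\gamma$ orthogonal to none of the $x_i$. Comparing $\gamma$ with $-\gamma$ gives $D\le n/2$.

For a lower bound, represent $x_i=r_ia_i$, where the $r_i$ are independent fair signs, and condition on the $a_i$. By (A), the vector $(\operatorname{sgn}a_i^\top\gamma)_i\in\{-1,0,1\}^n$ takes at most $e^{2L}$ values as $\gamma$ varies. Hoeffding's inequality and a union bound give
$$\mathbb P\big(D<(1/2-\eta)n\big)\le e^{2L-2\eta^2n}\qquad(\eta>0).$$
Since $p=o(n)$ implies $L=o(n)$, we obtain $D/n\to1/2$ and $\kappa\to0$ in probability.

Theorem 2 now applies. Finally, the binomial central limit theorem and monotonicity in $\delta$ give $\sup_\delta|S_D(\delta)-S_{\lfloor n/2\rfloor}(\delta)|\to0$ whenever $D/n\to1/2$. ∎

## 4 Proofs of Lemmas

### 4.1 Proof of Lemma 1

Assign the indices independently and uniformly to the $K$ groups. Each set $\{i\in[n]:x_i^\top\gamma\ge0\}$ has at least $D$ elements. By the Chernoff bound, the probability that a given group receives fewer than $d$ of them is at most
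$$\exp\Big(-\frac{4K\kappa}2\cdot\frac DK\Big)=e^{-2L}.$$
There are at most $e^L$ such sets by (A), and $K\le D\le n<e^L$. The total failure probability is therefore less than one. ∎

### 4.2 Proof of Lemma 2

**Properties of the soft minimum.** Every $v\in\mathcal V$ has $0\le v_i\le1/d$ and $\sum_iv_i\le1$, so $\|v\|_2^2\le1/d$. The vectors in $\mathcal U$ sum to one. For $\mathcal W\in\{\mathcal U,\mathcal V\}$,
$$\min_{v\in\mathcal W}v\cdot s\ \le\ \nabla\Psi_{\mathcal W}(s)\cdot s\ \le\ \Psi_{\mathcal W}(s)\ \le\ \min_{v\in\mathcal W}v\cdot s+2\lambda^3.\tag{3}$$
The first inequality holds because the gradient lies in the convex hull of $\mathcal W$. The second follows from concavity and $\Psi_{\mathcal W}(0)=0$. The third follows from $\log|\mathcal W|/(\lambda d)\le2L/(\lambda d)=2\lambda^3$.

**A uniform deviation bound.** Let
$$\Delta=\sup_{b\in\mathbb Q^p}\ \max_{v\in\mathcal V}\ \big|v\cdot\big(s(Y,b)-q(b)\big)\big|,\qquad \rho=\Delta+\lambda^2.$$
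By symmetrization [15, Lemma 11.4], $\mathbb E\Delta\le2\,\mathbb E\sup_{b,v}|\sum_ir_iv_is_i(Y,b)|$, where the $r_i$ are independent fair signs. Given $Y$, there are at most $e^{3L}$ coefficient vectors by (A). Tool (B) gives $\mathbb E\Delta\le2\sqrt{8L/d}\le6\lambda^2$. Thus
$$\mathbb E\rho\le7\lambda^2.\tag{4}$$

**No fit makes $\Psi_{\mathcal U}$ large.** Put $\hat H=H_{\hat b}$. We have $|q_i(0)|\le|t|\le\lambda^2$, and $q_i(b)$ is a decreasing function of $x_i^\top b$. Therefore
$$\hat q_i\le\lambda^2\quad(i\in\hat H),\qquad \hat q_i\ge-\lambda^2\quad(i\notin\hat H).\tag{5}$$
Using the vector $\mathbf 1_{\hat H}/|\hat H|$ in (3), we obtain
$$w\cdot\hat s\le\Psi_{\mathcal U}(\hat s)\le\lambda^2+\Delta+2\lambda^3\le3\rho.\tag{6}$$
Together with (4), this proves the first claim.

**The maximizing fit cannot make $\Psi_{\mathcal V}$ very negative.** Every $v\in\mathcal V$ satisfies $v\cdot s(Y,0)\ge-\rho$. By (3) and the optimality of $\hat b$,
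$$J(\hat s)\ge J(s(Y,0))\ge-2\rho.$$
Subtracting (6) gives $\Psi_{\mathcal V}(\hat s)\ge-5\rho/\lambda$. By (3) again, every $v\in\mathcal V$ satisfies
$$v\cdot\hat q\ge-5\rho/\lambda-2\lambda^3-\Delta\ge-7\rho/\lambda.$$

Take any set $H=H_\gamma$ and let $v=\mathbf 1_{H\cap\hat H}/|H|$. By (5), $\hat q_i^-\le\lambda^2-\hat q_i\mathbf 1\{i\in\hat H\}$ for every $i$. Hence
$$\frac1{|H|}\sum_{i\in H}\hat q_i^-\le\lambda^2-v\cdot\hat q\le8\rho/\lambda.$$
Since $w$ lies in the convex hull of $\mathcal U$, it follows that $\sum_iw_i\hat q_i^-\le8\rho/\lambda$. Also $w\cdot\hat q\le w\cdot\hat s+\Delta\le4\rho$. Therefore
$$\sum_iw_i|\hat q_i|=w\cdot\hat q+2\sum_iw_i\hat q_i^-\le20\rho/\lambda.$$
Taking expectations and using (4) proves the second claim. ∎

### 4.3 Proof of Lemma 3

Take $\beta=0$ and fix $\sigma$. Write $M=M(Y)$ and $m(t)=\mathbb E_tM$. We prove that for all $|t|\le\lambda^2$,
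$$\sqrt{2/\pi}-C\sqrt\lambda\le m'(t)\le C,\qquad \operatorname{Var}_tM\le\frac{1+C\lambda}d,\qquad \mathbb E_t(M-m(t))^4\le\frac C{d^2}.\tag{7}$$
This suffices. Indeed, $-Y$ under $t=\delta$ has the law of $Y$ under $t=-\delta$. Hence $\mathbb ET=\frac12\int_{-\delta}^\delta m'(t)\,dt$, and Minkowski's inequality transfers the two moment bounds from $M$ to $T$.

**Changing one observation.** Put $g=\nabla J(\hat s)=w+\lambda\tilde w$, where $\tilde w$ lies in the convex hull of $\mathcal V$. Then
$$0\le g_i\le(1+\lambda)/d,\qquad \sum_ig_i\le1+\lambda.$$
Moving one coordinate of $s$ by at most $2$ moves all the exponents $\lambda d\,v\cdot s$ in the same direction, each by at most $2\lambda$. Each partial derivative of $J$ therefore changes by a factor between $e^{-2\lambda}$ and $e^{2\lambda}$.

Replace $Y_i$ by any value $Y_i'$. Let $M'$ be the new maximum, and let $s_i'$ be the new residual sign at the *old* maximizer $\hat b$. The point $\hat b$ is still a candidate for $M'$. Consequently,
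$$M'-M\ge2e^{-2\lambda}w_i\qquad\text{if }\hat s_i=-1\text{ and }s_i'=1,\tag{8}$$
and in all cases
$$(M-M')^+\le2e^{2\lambda}g_i\,\mathbf 1\{\hat s_i=1,\ s_i'=-1\}.\tag{9}$$

We also need a consequence of (B). For every 1-Lipschitz $f:\mathbb R\to\mathbb R$,
$$\mathbb E\max_{v\in\mathcal V}\Big|\sum_iv_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le3\lambda^2.\tag{10}$$
By convexity, the same bound holds with the random weights $w$ or $\tilde w$ in place of $v$.

**The slope.** Since $M$ is bounded, differentiating the Gaussian density gives $m'(t)=\sum_i\mathbb E[Z_iM]$. Let $M^{[i]}$ be the value of $M$ when $Z_i$ is replaced by $-Z_i$. This reflection preserves the law of $Z$, so
$$m'(t)=\sum_i\mathbb E\big[Z_i^-(M^{[i]}-M)\big]=\sum_i\mathbb E\big[Z_i^+(M-M^{[i]})\big].\tag{11}$$
By (9) and (10), the last sum is at most $2e^{2\lambda}\,\mathbb E\sum_ig_iZ_i^+\le C$.

For the lower bound, put $c_i=|x_i^\top\hat b/\sigma_i-t|$. If $Z_i<0$, reflection increases $Y_i$, so $M^{[i]}\ge M$. If moreover $Z_i^->c_i$, reflection changes the residual sign at $\hat b$ from $-1$ to $1$. By (8) and (11),
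$$m'(t)\ge2e^{-2\lambda}\,\mathbb E\sum_iw_iZ_i^-\mathbf 1\{Z_i^->c_i\}.$$

Since $|\hat q_i|=2\Phi(c_i)-1$, we have $\min(c_i,1)\le2|\hat q_i|$. For any $R\ge1$, it follows that
$$Z_i^-\mathbf 1\{Z_i^->c_i\}\ \ge\ \min(Z_i^-,R)-R\min(c_i,1)\ \ge\ \min(Z_i^-,R)-2R|\hat q_i|.$$
Also $\mathbb E\min(Z_i^-,R)\ge(2\pi)^{-1/2}-1/R$. Using $\sum_iw_i=1$, inequality (10) and Lemma 2, we get
$$m'(t)\ge2e^{-2\lambda}\Big(\frac1{\sqrt{2\pi}}-\frac1R-3\lambda^2-CR\lambda\Big).$$
The choice $R=\lambda^{-1/2}$ gives the lower bound on $m'$ in (7).

**The variance.** Let $Y_i'$ be an independent copy of $Y_i$. Given $Y$, the probability that $s_i'=-1$ is $(1-\hat q_i)/2$. By (C) and (9),
$$\begin{aligned}
\operatorname{Var}M&\le e^{4\lambda}\,\mathbb E\sum_ig_i^2(1+\hat s_i)(1-\hat q_i)\\
&\le\frac{e^{4\lambda}(1+\lambda)}d\ \mathbb E\Big[1+w\cdot\hat s+2\sum_iw_i|\hat q_i|+4\lambda\Big]\ \le\ \frac{1+C\lambda}d.
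\end{aligned}$$
The last step is Lemma 2.

**The fourth moment.** Let $F=M-m(t)$, and define $F_i'$ as in (C). By (9), $\sum_i((F-F_i')^+)^2\le C/d$ always. Moreover $|F-F_i'|\le4/d$, because every partial derivative of $J$ lies in $[0,2/d]$. Apply (C) to $F^2$ and use the exchangeability of $F$ and $F_i'$:
$$\operatorname{Var}(F^2)\le\sum_i\mathbb E\big[((F-F_i')^+)^2(F+F_i')^2\big]\le\frac Cd\,\mathbb E\big(2|F|+4/d\big)^2\le\frac C{d^2}.$$
Here we used the variance bound and $d\ge L\ge1$. Finally, $\mathbb EF^4=\operatorname{Var}(F^2)+(\mathbb EF^2)^2\le C/d^2$, which completes the proof of (7). ∎
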